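# Cooperative Multi-Agent Constrained POMDPs without Common Randomness: The Exact Scope of Strong Duality and the Existence of Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the information structures under which a team of independently randomizing agents has no Lagrangian duality gap. With one constraint, the worst-case gap equals the largest probability of a common-knowledge atom that the agents cannot split while agreeing almost always. With more constraints, it is zero if there is no such atom and maximal otherwise. For weakly mixing signals, the gap vanishes exactly when their maximal correlation is one. The same test governs finite models with an idle action as the discount factor tends to one, and it can be passed with no common information at all. We then prove that optimal policies exist under correlated infinite-dimensional sensor noise, where the usual absolute-continuity hypothesis fails. For two agents with Gaussian or i.i.d. signals and no common information, exactly one of two properties holds: strong duality for all constrained problems, or existence of optimal policies for all unconstrained ones.

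## I. Introduction

A single agent who controls a Markov process under expected-cost constraints faces a convex problem, whether or not it sees the state. It can toss a coin between any two policies. Lagrange multipliers therefore reduce its problem to unconstrained ones [1], and primal-dual planning and learning rest on this reduction.

In a team, the coin would have to be seen by everyone. Khan and Subramanian [2] studied the cooperative multi-agent constrained POMDP (MA-C-POMDP) with independent randomization and countable observations. They stated two conclusions: there is no duality gap, and the optimum is attained. The first fails in general, because the product mixtures to which a minimax theorem is applied there do not form a convex set; see [3], [4] and the later paper [5] by the same authors. A common lottery restores duality, but changes the problem. We ask what the agents' *own observations* must provide for each conclusion to hold, and we allow arbitrary observation spaces.

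### A. Related Work

For one agent, atomless information can replace randomization. This is the content of Lyapunov's convexity theorem and its descendants [6], [7]. For teams, non-convexity under private randomization is documented in [3]–[5], [8]. Those works do not characterize when it disappears.

Two agents who observe i.i.d. pairs can agree on a random bit, with vanishing error, exactly when the pairs have maximal correlation one. This is Witsenhausen's theorem [9], whose rounding method we use in Lemma 5. For finite alphabets, it requires common information in the sense of Gács and Körner [10]. Our notion of rigidity adapts strong ergodicity, and the arguments for Lemma 2 and Theorem 6 are adapted from Jones and Schmidt [11] and Schmidt [12]. A related link between local coordination and network geometry appears in [13].

The general existence theorems known to us for non-nested information assume that the joint signal law has a density with respect to a product measure, possibly after conditioning on common information [14]–[17], or that beliefs are purely atomic [18]. Correlated Brownian sensor noise satisfies none of these assumptions.

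### B. Contributions

- Theorem 1 computes the worst-case duality gap of every information structure. It includes a Lyapunov theorem for teams, with a converse and a quantitative form.
- Theorem 4 reduces the criterion to maximal correlation for stationary signals. It also settles when finite models with an idle action have vanishing gap as the discount factor tends to one.
- Theorem 7 proves existence of optimal policies for dynamic teams with singular observation laws. The new step is a causal exchange of two plans at an extreme point.
- Theorems 6 and 8 show that the two conclusions of [2] conflict. Without common information they cannot both hold for all costs, and for two agents with Gaussian or i.i.d. signals exactly one does.

### C. Organization

Section II gives the model. Sections III and IV treat duality, Section V treats existence, and Section VI concludes. The standard results we use are stated in the Appendix as Facts 1–8.

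### D. Notation

Measurable spaces are standard Borel, and $\sigma$-algebras are completed. Vector inequalities are element-wise. We write $\ll$ for absolute continuity. The law of an $N$-tuple is *dominated* if it is absolutely continuous with respect to the product of its marginals.

## II. Model

We use the model of [2], with general observation spaces and $N\ge2$ agents.

1. **Dynamics.** At time $t$, agent $n$ observes $O_t^{(n)}$, which includes any common observation. It chooses $A_t^{(n)}$ from a finite set. The pair $(S_{t+1},O_{t+1})$ is drawn from a fixed kernel given the state $S_t$ and the joint action $A_t$.

2. **Policy-profiles.** Under a profile $u$, each agent acts on its own past observations and actions, and randomizes independently of the others.

3. **Costs.** The costs $c\in[0,1]$ and $d\in\mathbb R^K$ are bounded and measurable. For $\alpha\in(0,1)$, put
$$
(C(u),D(u))=(1-\alpha)\,\mathbb E^u\sum_{t\ge1}\alpha^{t-1}(c,d)(S_t,A_t).
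$$
The *performance set* $\mathcal P$ consists of all these vectors.

4. **Optimization problem.** For a budget $\breve D$, the primal and dual values are
$$
\underline C=\inf\{C(u):D(u)\le\breve D\},\qquad
\underline C_{\rm d}=\sup_{\lambda\ge0}\inf_u\,\big[C(u)+\langle\lambda,D(u)-\breve D\rangle\big].
$$
Their difference is the *gap*.

5. **Information structure.** The information structure $\mathcal I$ is the law $\mathbb P$ of $O_1$, together with the $\sigma$-algebras $\mathcal F_n=\sigma(O_1^{(n)})$. Its *common information* is $\mathcal C=\bigcap_n\mathcal F_n$.

6. **Tasks.** A *task on $\mathcal I$* is any MA-C-POMDP whose initial observation has law $\mathbb P$. A task is *one-shot* if its first-stage costs are repeated forever and no further observations arrive.

**Assumption 1 (Slater's Condition).** Some profile satisfies $D(u)\le\breve D-\zeta\mathbf 1$ with $\zeta>0$.

Under Assumption 1, the gap lies in $[0,1]$. For fixed $\alpha$, let $\Gamma_K(\mathcal I)$ be its supremum over all tasks on $\mathcal I$ that have $K$ constraints and satisfy this assumption.

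## III. Characterization of Strong Duality

**Definition 1.** A sequence of events $(E_j)$ is *almost common* if, for every $n$,
$$
\inf_{F\in\mathcal F_n}\mathbb P(E_j\triangle F)\to0.
$$
An atom $R$ of $\mathcal C$ is *rigid* if every almost-common sequence satisfies
$$
\min\{\mathbb P(R\cap E_j),\mathbb P(R\setminus E_j)\}\to0.
$$
Let $m(\mathcal I)$ be the largest probability of a rigid atom, or $0$ if there is none.

We also need a quantitative version. A *labeling* is a tuple of finite-valued random variables $Z_1,\dots,Z_N$, with $Z_n$ measurable for $\mathcal F_n$. Its *error* is the probability that they are not all equal. Its *mesh* is $\max_z\mathbb P(Z_1=z)$. Let $\kappa(\mathcal I)$ be the infimum of error plus mesh.

Finally, let $\Delta(\mathcal I)$ be the supremum, over tasks with $K=1$ and $d\in[0,1]$, of the sup-norm Hausdorff distance between $\mathcal P$ and $\operatorname{conv}\mathcal P$.

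**Theorem 1 (Worst-Case Duality Gap).** *For every information structure, the following statements hold.*

*(a) $\Gamma_1=m$.*

*(b) For $K\ge2$, $\Gamma_K=0$ if $m=0$, and $\Gamma_K=1$ otherwise.*

*(c) The closure of $\mathcal P$ is convex for every task if and only if $m=0$, and if and only if $\kappa=0$.*

*(d) $\kappa^2/36\le\Delta\le2\kappa$.*

*Proof.* **Splicing.** Let $\varphi_u$ be the conditional performance vector of $u$ given $O_1$. Let $\beta$ bound the oscillation of each cost. Take a labeling with error at most $\varepsilon$ and mesh at most $\delta$, and assign a profile $u_z$ to each label $z$. Let agent $n$ follow its part of $u_{Z_n}$.

When the labels agree, the team follows $u_{Z_1}$. Its performance is therefore within $\beta\varepsilon$ of
$$
\sum_z\mathbb E\big[\mathbf 1\{Z_1=z\}\varphi_{u_z}\big].\tag{1}
$$
The vectors (1) form a Minkowski sum of sets of diameter at most $\beta\delta$, and this sum contains $\mathcal P$. By Fact 2,
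$$
\operatorname{dist}(x,\mathcal P)\le\beta\big((K+1)\delta+\varepsilon\big)\qquad\text{for all }x\in\operatorname{conv}\mathcal P.\tag{2}
$$

**(a), upper bound.** Fix $\delta>m$ and $\eta>0$. By Fact 1, there are profiles $u,v$ whose mixture, with some weights $\theta,1-\theta$, is strictly feasible and costs at most $\underline C_{\rm d}+\eta$. Take a labeling from Lemma 2 below, and set
$$
(c_z,d_z)=\mathbb E\big[\mathbf 1\{Z_1=z\}(\varphi_u-\varphi_v)\big].
$$
Minimize $\sum_z\theta_zc_z$ over $\theta_z\in[0,1]$, subject to $\sum_z\theta_zd_z\le\theta\sum_zd_z$. An optimal vertex has at most one fractional coordinate. Round it in the direction that does not increase the constraint cost. The objective rises by at most $\delta$.

Now use $u$ on labels with $\theta_z=1$ and $v$ on the others. For small $\varepsilon$, this profile is feasible and costs at most $\underline C_{\rm d}+\eta+\delta+\varepsilon$. Hence $\Gamma_1\le m$.

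**(a), lower bound.** Let $R$ be a rigid atom and $0<\eta<1/4$. Consider a one-shot task with binary actions and zero costs outside $R$. On $R$, put
$$
(c,d)=\begin{cases}(0,1)&\text{if all play }0,\\(1,0)&\text{if all play }1,\\(1,M)&\text{otherwise.}\end{cases}\tag{3}
$$
The budget is $(1-2\eta)\mathbb P(R)$. Playing $1$ is strictly feasible. A lottery between the two unanimous profiles shows that $\underline C_{\rm d}\le2\eta\mathbb P(R)$.

Under a feasible profile, the actions disagree with probability at most $1/M$ given $R$. For large $M$, Lemma 3 gives an action that is unanimous with probability at least $1-\eta$ given $R$. The budget excludes action $0$. Thus $\underline C\ge(1-\eta)\mathbb P(R)$, and $\Gamma_1\ge m$.

**(c)** If $m=0$, Lemma 2 gives $\kappa=0$. If $\kappa=0$, then (2) makes the closure of $\mathcal P$ convex. Whenever this closure is convex, Fact 1 gives zero gap. If that holds for every task, then $m=0$ by (a).

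**(b)** The case $m=0$ was just covered. Let $R$ be a rigid atom and $0<\eta<1/4$. It suffices to treat $K=2$.

In a one-shot task, each agent picks a label in $\{+,-,0\}$, and agent 1 also picks a bit $e$. Put
$$
c=e,\qquad d=-e\,(1,1)+\frac{\mathbf 1_R}{\mathbb P(R)}\,w,\qquad\breve D=(\eta,\eta).
$$
Here $w$ equals $(3,-3)$, $(-3,3)$ or $(1,1)$ when the labels are unanimously $+$, $-$ or $0$, respectively. Otherwise $w=(M,M)$.

Label $0$ with $e=1$ is strictly feasible. A fair lottery between $+$ and $-$, with $e=0$, gives $\underline C_{\rm d}=0$.

Adding the two constraints shows that a feasible profile disagrees with probability at most $2/M$ given $R$. For large $M$, Lemma 3 again gives a label that is unanimous with probability at least $1-\eta$ given $R$. If it is $+$ or $-$, one constraint cost is at least $2-6\eta>\eta$. So it is $0$, and $\eta\ge D_1\ge1-4\eta-C$. Hence $\underline C\ge1-5\eta$.

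**(d)** The upper bound follows from (2). For the lower bound, fix $\Delta'>\Delta$ and an event $B$. Consider the binary one-shot task with
$$
c=\mathbf 1\{\text{the actions disagree}\},\qquad d=\mathbf 1_B\,A_1^{(1)}.
$$
The point $(0,\mathbb P(B)/2)$ lies in $\operatorname{conv}\mathcal P$, so some profile comes within $\Delta'$ of it. Let $p_n$ be agent $n$'s conditional probability of playing $1$, and put $E_n=\{p_n>1/2\}$.

The conditional probability of disagreement is at least $|p_1-\mathbf 1_{E_1}|$. It is at least $1/2$ wherever the events $E_n$ disagree. Consequently these events disagree with probability at most $2\Delta'$, and
$$
|\mathbb P(B\cap E_1)-\mathbb P(B)/2|\le2\Delta'.
$$

Put $s=4\sqrt{\Delta'}$. If $s\ge1$, then $\kappa\le s$. Otherwise, start from the whole space and split in this way any cell of probability greater than $s$. Every cell produced has probability at least $s/2-2\Delta'\ge3s/8$. So there are at most $8/(3s)$ splits.

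Let each agent run the resulting decision tree with its own events. This labeling has mesh at most $s$ and error at most $16\Delta'/(3s)=s/3$. In both cases $\kappa\le6\sqrt{\Delta'}$. ∎

**Lemma 2 (Splitting).** *For $\delta>m$ and $\varepsilon>0$, there is a labeling with mesh at most $\delta$ and error at most $\varepsilon$.*

*Proof.* Finitely many atoms of $\mathcal C$ have probability greater than $\delta$. The rest of the space has a finite partition into $\mathcal C$-events of probability at most $\delta$. It remains to split each large atom $R$.

Since $R$ is not rigid, some almost-common sequence satisfies $\mathbb P(E_j\mid R)\to p\in(0,1)$. Pass to a subsequence along which $\mathbf 1_{E_j}$ converges weakly in $L^2$. Each $L^2(\mathcal F_n)$ is weakly closed, so the limit is $\mathcal C$-measurable. It therefore equals $p$ on $R$. Thus
$$
\mathbb P(B\cap E_j)\to p\,\mathbb P(B)\qquad\text{for every }B\subseteq R.
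$$

Choose $p'$ with $\max\{p,1-p\}<p'<1$, and $k$ with $(p')^k<\delta$. Select $k$ events from the sequence in turn. If each index is large enough, the new event splits every non-null cell of $R$ into parts of relative probability at most $p'$. It is also as close as we wish to an event of each $\mathcal F_n$. Agent $n$ labels $R$ by membership in its own $k$ approximating events. ∎

**Lemma 3 (Rigidity under Private Randomization).** *Let $R$ be a rigid atom, $\Lambda$ a finite set and $\eta>0$. There is $\varepsilon>0$ with the following property. Suppose each agent draws a label in $\Lambda$ using its own observation and private randomness, and the labels disagree with probability at most $\varepsilon$ given $R$. Then some label is unanimous with probability at least $1-\eta$ given $R$.*

*Proof.* Otherwise, take a sequence of counterexamples whose disagreement probability tends to zero. Fix a label, and let $p_n$ be $\mathbf 1_R$ times agent $n$'s conditional probability of drawing it. For $x,y\in[0,1]$,
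$$
x(1-y)+y(1-x)\ge\max\{|x-y|,\min(x,1-x)\}.
$$
Applying this to $(p_1,p_n)$ shows that every $p_n$ is $o(1)$-close in $L^1$ to the indicator of $\{p_1>1/2\}$. These events therefore form an almost-common sequence.

Along a subsequence, for each label, their probability tends to $0$ or to $\mathbb P(R)$. The limits sum to $\mathbb P(R)$. So one label becomes unanimous on $R$ with conditional probability tending to one, a contradiction. ∎

**Remark 1.** With countable observations, $\mathcal C$ is atomic, and the weak limit in Lemma 2 is a pointwise limit of indicators. Every atom is then rigid. Hence *every* information structure allowed in [2] has $\Gamma_1>0$ and $\Gamma_2=1$. Part (d) identifies the ones that are nevertheless nearly convex.

## IV. Strong Duality from Stationary Signals

Assume from now on that no agent's initial observation is constant. Define
$$
\rho(\mathcal I)=\sup\Big\{\min_n\mathbb E[f_1f_n]:\ f_n\in L^2(\mathcal F_n),\ \mathbb Ef_n=0,\ \mathbb Ef_n^2=1\Big\}.
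$$
For two agents, this is the maximal correlation. An almost-common sequence whose probabilities tend to $p\in(0,1)$ gives normalized indicators with correlations tending to one. Therefore
$$
\rho<1\quad\Longrightarrow\quad\text{the whole space is a rigid atom.}\tag{4}
$$

A *source* is a weakly mixing stationary process $X_t=(X_t^{(1)},\dots,X_t^{(N)})$, $t\in\mathbb Z$. In its information structure, agent $n$ has seen $(X_t^{(n)})_{t\le0}$. The supremum defining $\rho$ can be taken over functions of finite windows. By stationarity, it is the same for the future of the source.

A source is *finite* if it is a function of an irreducible aperiodic finite Markov chain. A finite MA-C-POMDP *idles on* the source if, under some constant joint action, $(S_t,O_t)$ is stationary, irreducible and aperiodic on its support, and $(O_t)$ has the law of the source. Other actions may have arbitrary and irreversible effects.

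**Theorem 4 (Maximal-Correlation Criterion).** *Fix a source, and put $\eta_K=(N-1)K\arccos(\rho)/\pi$.*

*(a) If $\rho=1$, then $\Gamma_K=0$ for all $K\ge1$. If $\rho<1$, then $\Gamma_K=1$ for all $K\ge1$.*

*(b) Suppose a finite model idles on the source, has $d\in[0,1]^K$, and satisfies Assumption 1 with the same $\zeta$ for all $\alpha$ near one. Then*
$$
\limsup_{\alpha\uparrow1}\,(\underline C-\underline C_{\rm d})\le(1+1/\zeta)\,\eta_K.
$$
*In particular, its gap vanishes if $\rho=1$.*

*(c) Suppose the source is finite and $\rho<1$. For each $0<\eta<1/4$, some finite model that idles on it has one constraint, satisfies Assumption 1 uniformly in $\alpha$, and has gap at least $1-3\eta$ for every $\alpha$.*

*Proof.* **(a)** If $\rho=1$, apply Lemma 5 below with uniform $\theta$ and large $K$. This gives $\kappa=0$. If $\rho<1$, then $m=1$ by (4). Theorem 1 completes both cases.

**(b)** The bound is trivial if $\eta_K\ge\zeta$. Otherwise choose $\varepsilon>0$ with $\eta'=\eta_K+3\varepsilon\le\zeta$.

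Mix a nearly optimal feasible point of $\operatorname{conv}\mathcal P$ with the Slater profile, giving the latter weight $\eta'/\zeta$. By Fact 1, we obtain a lottery $\theta$ over profiles $u_0,\dots,u_K$. Its objective is at most $\underline C_{\rm d}+\varepsilon+\eta'/\zeta$, and its constraint costs are at most $\breve D-\eta'\mathbf 1$.

Apply Lemma 5 to the idle process, with $V_t=(S_t,O_t)$. The agents idle for $\tau$ steps. Agent $n$ then computes $I_n$ and starts its part of $u_{I_n}$, treating its current observation as the first.

By stationarity and (5), each cost differs from that of the lottery by at most
$$
(1-\alpha^\tau)+\varepsilon+(\eta_K+\varepsilon).
$$
Since $\tau$ depends on neither $\alpha$ nor $\theta$, this is at most $\eta'$ for $\alpha$ near one. The profile is then feasible. Letting $\varepsilon\downarrow0$ proves the bound.

**(c)** Give each agent the actions *wait*, $0$ and $1$. While everyone waits, the source runs and the costs are $(1,M)$. The first other joint action ends the process, and its costs (3) are paid forever. The budget is $1-2\eta$. Playing $1$ at once is strictly feasible, and $\underline C_{\rm d}\le2\eta$.

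Given a profile, label each agent by the first non-waiting action it would take if the source were never interrupted, or by *never*. This label depends only on its own signals and private randomness. The realized discounted costs satisfy the following:

- If the labels disagree, or all are *never*, the constraint cost is $M$.
- If all are $0$, the constraint cost is at least $1$.
- If all are $1$, the objective cost is $1$.

Feasibility bounds the disagreement probability by $1/M$. Apply (4) and Lemma 3 to the future of the source. For large $M$, independent of $\alpha$, one label is unanimous with probability at least $1-\eta$. The budget forces it to be $1$. Hence $\underline C\ge1-\eta$. ∎

**Lemma 5 (An Approximately Common Lottery).** *Let $(X_t,V_t)$ be stationary and weakly mixing, with $V_t$ finite-valued. For every $K$ and $\varepsilon>0$, there is $\tau$ with the following property. For every law $\theta$ on $\{0,\dots,K\}$, there are functions $I_n$ of $X^{(n)}_{-\tau},\dots,X^{(n)}_0$ such that*
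$$
\sum_{v,i}\big|\mathbb P(V_0=v,I_1=i)-\mathbb P(V_0=v)\theta_i\big|\le\varepsilon,\qquad
\mathbb P(\text{the }I_n\text{ disagree})\le\eta_K+\varepsilon.\tag{5}
$$

*Proof.* Choose normalized finite-window functions $f_n$ that nearly attain $\rho$. By Fact 3, we can successively choose $k$ shifts of $(f_1,\dots,f_N)$ into the past that are arbitrarily close in law to being independent of each other and of $V_0$. Let $(G_1,\dots,G_N)$ be their sum divided by $\sqrt k$.

By the central limit theorem, this vector can be made arbitrarily close in law, jointly with $V_0$, to a Gaussian vector independent of $V_0$. The Gaussian vector has the covariance of the $f_n$. Its marginals are continuous, so the approximation is uniform over boxes.

Cut the line at $K$ thresholds into intervals of standard Gaussian probabilities $\theta_i$. Let $I_n$ index the interval containing $G_n$.

Two standard Gaussians with correlation $r$ can be written $U\pm U'$, with $U,U'$ independent centered Gaussians. They fall on opposite sides of a threshold $h$ when $|U-h|<|U'|$. This is most likely at $h=0$, where the probability is $\arccos(r)/\pi$. A union bound over thresholds and agents gives (5). ∎

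**Example 1 (A Conservation Law).** Agent 1 sees the inflow $X_t\in\{1,2\}$ of a store, and agent 2 sees its outflow
$$
Y_t=X_t-(B_t-B_{t-1}).
$$
The inventory $B_t\in\{0,1\}$ is hidden. All $X_t$ and $B_t$ are independent and uniform. Over $\tau$ steps, total inflow has variance $\tau/4$ and differs from total outflow by at most one. So $\rho=1$.

Yet the agents have no common information. Exchanging the values $(1,2,0)$ and $(2,1,1)$ of $(X_t,X_{t+1},B_t)$ preserves the law and every outflow. A common event is thus invariant under adjacent transpositions of the inflows. By the Hewitt–Savage law, it is trivial.

## V. Existence of Optimal Policy-Profiles

A primal-dual method minimizes the Lagrangian for a given multiplier, which is an unconstrained task. We now ask when that minimum exists.

### A. A Necessary Condition

**Theorem 6.** *Suppose every unconstrained one-shot task on $\mathcal I$ with binary actions has an optimal profile. Then every almost-common sequence satisfies*
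$$
\inf_{F\in\mathcal C}\mathbb P(E_j\triangle F)\to0.
$$
*In particular, all atoms of $\mathcal C$ are rigid. If also $\Gamma_1=0$, then $\mathcal C$ is atomless.*

*Proof.* Let $G$ be the group of tuples $f=(f_1,\dots,f_N)$, where $f_n$ is an $\mathcal F_n$-measurable sign. It is Polish under convergence in probability. The map $\partial f=(f_1f_n)_{n\ge2}$ is a continuous homomorphism into the Polish group of random sign vectors.

Let $h$ lie in the closure of $\partial G$. The task with actions $a_n=\pm1$ and cost
$$
\mathbf 1\{(a_1a_n)_{n\ge2}\ne h(O_1)\}
$$
has infimum zero. Fixing the private seeds of an optimal profile gives a deterministic profile of cost zero. Thus $h\in\partial G$, and $\partial G$ is closed. By Fact 4, $\partial$ is open onto its image.

An almost-common sequence gives $f^j\in G$ with $\partial f^j\to1$. By openness, there are $g^j\to1$ with $\partial g^j=\partial f^j$. All coordinates of $f^jg^j$ are equal, hence $\mathcal C$-measurable. They approximate those of $f^j$, as required. The last assertion follows from Theorem 1(a). ∎

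Both conclusions of [2] can therefore hold for all tasks only if the agents already share an exact uniform random variable.

### B. A Sufficient Condition without Domination

**Definition 2.** A law of joint observations is *layered* if agent $n$'s observation is a sequence $(Y_i^{(n)})_{i\ge1}$ and:

1. The layers $Y_i=(Y_i^{(1)},\dots,Y_i^{(N)})$ are independent.
2. Each layer has a dominated law.
3. There is $\sigma<1$ such that, for all $i\ge2$ and all $n$, the maximal correlation between $Y_i^{(n)}$ and the rest of layer $i$ is at most $\sigma$.

Constant layers are allowed, and each agent may re-coordinatize its observation. So every dominated law is layered, including every law on a countable space. An infinite layered product is typically singular to the product of its marginals.

**Theorem 7 (Existence under Singular Noise).** *Let $\nu,\nu'$ be layered laws. Suppose the law of $O_1$ is $\ll\nu$, and the law of the next observation given any state and joint action is $\ll\nu'$. Then $\operatorname{conv}\mathcal P$ is compact, and every Lagrangian has a deterministic minimizer.*

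*Proof.* **Step 1: A compact convex set.** Put $Q=\nu\otimes\nu'\otimes\nu'\otimes\cdots$. Expectations below are under $Q$.

Fix a string $a$ of $t$ joint actions. Under this open-loop input, weight the law of $O_{1:t}$ by $(c,d)(S_t,a_t)$. The resulting vector measure has a density $J_a\in L^1(Q)$.

A deterministic policy is a causal map from the agent's observations to its action sequence. For a deterministic profile $\gamma$, set
$$
r_b^{n,\gamma}=\mathbf 1\{\text{agent }n\text{'s actions begin with }b\},\qquad
x_a^\gamma=\prod_nr^{n,\gamma}_{a^{(n)}}.
$$
On the observations that make $\gamma$ produce $a$, the closed-loop and open-loop laws agree. Hence
$$
(C,D)(\gamma)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\sum_{|a|=t}\mathbb E[J_ax_a^\gamma].\tag{6}
$$

Let $W$ be the closed convex hull of the $x^\gamma$ in $\prod_aL^\infty(Q)$, with the product of the weak* topologies. It is compact and metrizable. Each inner sum in (6) is continuous and affine. It is bounded by the cost bound on deterministic profiles, and hence on $W$. So (6) defines a continuous affine map on $W$.

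Averaging over private seeds shows that every randomized profile gives a point of $W$, with performance (6). We prove that every extreme point $x$ of $W$ arises from a profile.

By Fact 5, $x=\lim_jx^{\gamma_j}$ for deterministic profiles $\gamma_j$. Along a subsequence, each $r_b^{n,j}:=r_b^{n,\gamma_j}$ has a weak* limit $r_b^n\ge0$. It depends only on agent $n$'s first $|b|$ observations, and
$$
r^n_\varnothing=1,\qquad\sum_{e}r^n_{be}=r^n_b,
$$
where $e$ ranges over the agent's actions. The ratios $r^n_{be}/r^n_b$ define a randomized policy, chosen arbitrarily where the denominator vanishes. It remains to show that
$$
x_a=\prod_nr^n_{a^{(n)}}.\tag{7}
$$

**Step 2: Remote layers do not matter.** Let the *head* $H_k$ consist of the first $k$ layers of every $O_t$. The remaining layers form the *tail*, which is independent of $H_k$. We claim that, for all $n$ and $b$,
$$
\lim_{k\to\infty}\limsup_{j\to\infty}\mathbb E\operatorname{Var}(r_b^{n,j}\mid H_k)=0.\tag{8}
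$$
The inner limit is nonincreasing in $k$. If (8) fails, there are $\delta>0$ and $j(k)\ge k$ such that $r=r_b^{n,j(k)}$ satisfies $\mathbb E\operatorname{Var}(r\mid H_k)\ge\delta$ for every $k$.

Draw two artificial tails $T,T'$, independently of the real observations. Each has the true tail law. They share the signals of all agents other than $n$, and are conditionally independent given those signals.

Fix $T,T'$, and run $\gamma_{j(k)}$ on the real head with each artificial tail. This gives two deterministic policies $F,F'$ for agent $n$. The other agents get the same policies $G$ in both cases.

Let $F\wedge F'$ and $F\vee F'$ output the lexicographically smaller and larger of the two action sequences. Both are causal, because the first $t$ entries of a lexicographic minimum or maximum depend only on the first $t$ entries of its arguments. Pointwise,
$$
x^{(F\wedge F',G)}+x^{(F\vee F',G)}=x^{(F,G)}+x^{(F',G)}.
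$$
Let $y^k,z^k\in W$ be the averages over $(T,T')$ of the two terms on the left. Then
$$
\tfrac12(y^k+z^k)=\mathbb E[x^{\gamma_{j(k)}}\mid H_k]\longrightarrow x.
$$
The convergence holds because $\mathbb E[\psi\mid H_k]\to\psi$ in $L^1$ for every integrable test function $\psi$. Since $x$ is extreme and $W$ is compact, both $y^k$ and $z^k$ converge to $x$.

Number agent $n$'s action strings of length $t=|b|$ consecutively in lexicographic order. Then
$$
\begin{aligned}
\sum_{|a|=t}\operatorname{rank}(a^{(n)})\,\mathbb E[z_a^k-y_a^k]
&\ge\Pr(F_{1:t}\ne F'_{1:t})\\
&\ge\mathbb E\big[(r(H_k,T)-r(H_k,T'))^2\big]\\
&=2\,\mathbb E\operatorname{Var}(r\mid H_k,\text{ the others' tails})\\
&\ge2(1-\sigma^2)\delta.
\end{aligned}
$$
The last step applies Fact 6 for each value of the head, with $\sigma$ the larger of the constants of $\nu$ and $\nu'$. The left side tends to zero, a contradiction. This proves (8).

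**Step 3: The limit factorizes.** Fix $k$ and a string $a$ of length $t$. The function $\mathbb E[r^{n,j}_{a^{(n)}}\mid H_k]$ depends only on agent $n$'s own head up to time $t$. These $N$ heads involve finitely many layers, so their joint law is dominated. By Fact 7,
$$
\prod_n\mathbb E[r^{n,j}_{a^{(n)}}\mid H_k]\longrightarrow\prod_n\mathbb E[r^{n}_{a^{(n)}}\mid H_k]\qquad\text{weak* as }j\to\infty.
$$
Weak lower semicontinuity of the $L^1$ norm gives
$$
\Big\|x_a-\prod_n\mathbb E[r^n_{a^{(n)}}\mid H_k]\Big\|_1
\le\sum_n\limsup_j\Big(\mathbb E\operatorname{Var}(r^{n,j}_{a^{(n)}}\mid H_k)\Big)^{1/2}.
$$
Let $k\to\infty$. Equation (8) and martingale convergence yield (7).

**Step 4: Conclusion.** The image of $W$ under (6) is compact, convex and contains $\mathcal P$. By Fact 5, each of its extreme points is the image of an extreme point of $W$, and so belongs to $\mathcal P$. Being finite-dimensional, the image equals $\operatorname{conv}\mathcal P$.

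Every linear functional therefore attains its minimum on $\mathcal P$. Fixing suitable private seeds makes the minimizer deterministic. ∎

**Example 2 (Correlated Sensor Noise).** Between decision epochs, let agent $n$ observe the increments
$$
dY^{(n)}=h_n(\xi_s)\,ds+dB^{(n)}.
$$
Here $\xi$ is the controlled plant and $h_n$ is bounded and measurable. The Brownian motion $B$ has a nonsingular covariance matrix and is independent of the plant noise.

Expanding its increments in an orthonormal basis gives i.i.d. nondegenerate Gaussian layers. By the Cameron–Martin theorem, the observation law is absolutely continuous with respect to this layered law. So Theorem 7 applies. If the covariance is not diagonal, quadratic covariation shows that the observation law is singular to the product of its marginals.

### C. A Dichotomy

**Theorem 8 (Duality or Existence).** *Let $N=2$ and let $\mathcal C$ be trivial. Suppose the initial observations are either countable families of jointly Gaussian variables, or an i.i.d. sequence of pairs with a dominated law. Exactly one of the following holds.*

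*(i) $\rho<1$. Every unconstrained task with countable later observations has an optimal profile, and $\Gamma_K=1$ for all $K\ge1$.*

*(ii) $\rho=1$. We have $\Gamma_K=0$ for all $K\ge1$, and some unconstrained one-shot task has no optimal profile.*

*Proof.* Suppose $\rho=1$. In the i.i.d. case, Theorem 4(a) gives $m=0$. In the Gaussian case, Fact 8(a) gives centered linear functionals of the two observations whose correlation tends to one. Their signs give almost-common events of probability $1/2$, so again $m=0$. Theorems 1 and 6 prove (ii).

Suppose $\rho<1$. Then $\Gamma_K=1$ by (4) and Theorem 1. By Theorem 7, it suffices to find a layered law $\nu$ with $\mathbb P\ll\nu$. In the i.i.d. case, $\mathbb P$ itself is layered.

In the Gaussian case, let $\mathcal H_n$ be the closed linear span of agent $n$'s centered observations. Write the projection from $\mathcal H_1$ to $\mathcal H_2$ in polar form as $UA$, with $A\ge0$ and $\|A\|\le\rho$. Its kernel and the kernel of its adjoint are independent of each other and of all remaining coordinates. They form the first layer.

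On the orthogonal complement of the kernel, Fact 8(b) gives an orthonormal basis $(e_i)$ and a diagonal operator $A'$ with $\|A-A'\|_{\rm HS}<1-\rho$. In particular, $\|A'\|<1$. Give agent 1 the coordinates $(e_i)$ and agent 2 the coordinates $(Ue_i)$. Their covariance is the first of the operators
$$
\begin{pmatrix}I&A\\A&I\end{pmatrix},\qquad\begin{pmatrix}I&A'\\A'&I\end{pmatrix}.
$$
By Fact 8(c), the two Gaussian laws are equivalent. Under the second, the pairs are independent, with correlations bounded by $\|A'\|$ in absolute value. That law is layered. ∎

**Example 3 (Long-Range Dependence).** Let a stationary Gaussian process have spectral density $f$. Two agents have watched its past through independent white Gaussian noises of unit spectral density.

Their Gaussian spaces intersect trivially, because a nonzero linear functional of one agent's observations contains that agent's noise. By Fact 8(a), $\mathcal C$ is trivial, and the spectral representation gives
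$$
\rho=\operatorname*{ess\,sup}\frac{f}{f+1}.
$$
If $f$ is essentially bounded, alternative (i) holds. If it is not, as for fractional Gaussian noise with Hurst index above $1/2$, alternative (ii) holds.

**Remark 2.** The dichotomy does not extend to all information structures. Let $\Theta$ be a fair hidden sign. Given $\Theta$, let two agents observe independent pairs of fair signs with correlations $\Theta r_i$, where $0<r_i<1/2$ and $r_i\to1/2$. Fourier expansion gives $\rho\le1/4$, so strong duality fails. For $|f|,|g|\le1$, it also gives
$$
\mathbb E[\Theta fg]=\sum_{|J|\text{ odd}}\hat f(J)\hat g(J)\prod_{i\in J}r_i<\tfrac12.
$$
The supremum is $1/2$, so existence fails too.

## VI. Conclusion

A team has strong duality for all tasks exactly when its agents can agree, with arbitrarily small error, on arbitrarily fine partitions of their observations. Conservation laws and long-range dependence provide such partitions without any common information. In those cases some Lagrangian has no minimizer, whereas layered noise guarantees minimizers even for singular observation laws.

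Two questions remain open. We do not know whether $\rho=1$ can be decided from the transition matrix of a finite source. We also have no necessary and sufficient condition for existence outside the classes of Theorem 8.

## Appendix: Helpful Facts and Results

**Fact 1 (Convex Duality and Carathéodory [19]).** Under Assumption 1,
$$
\underline C_{\rm d}=\inf\{x_0:(x_0,x)\in\operatorname{conv}\mathcal P,\ x\le\breve D\}.
$$
The value is unchanged if $x<\breve D$ is required. Every point of $\operatorname{conv}\mathcal P$ is element-wise at least some convex combination of $K+1$ points of $\mathcal P$.

**Fact 2 (Shapley–Folkman [20]).** Given finitely many sets $B_z\subseteq\mathbb R^k$, every point of $\operatorname{conv}\sum_zB_z$ is a sum of points $b_z\in\operatorname{conv}B_z$, with $b_z\in B_z$ for all but at most $k$ indices.

**Fact 3 (Weak Mixing [21]).** A weakly mixing process has a sequence of shifts along which any shifted random vector becomes asymptotically independent, in law, of any fixed random vector.

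**Fact 4 (Open Mapping [22]).** A continuous surjective homomorphism between Polish groups is open.

**Fact 5 (Krein–Milman and Milman [23]).** Suppose the closed convex hull $W$ of a set in a locally convex space is compact. Its extreme points lie in the closure of that set. Every extreme point of a continuous affine image of $W$ has an extreme preimage.

**Fact 6 (Tensorization [9]).** Suppose countably many independent pairs $(Y_i,Y_i')$ each have maximal correlation at most $\sigma$. Then every square-integrable $g$ satisfies
$$
\mathbb E\operatorname{Var}(g(Y)\mid Y')\ge(1-\sigma^2)\operatorname{Var}g(Y).
$$
The countable case follows from the finite one by martingale convergence.

**Fact 7 (Products under Domination [14]).** Under a dominated law, if uniformly bounded functions $g_n^j$ of the $n$th coordinate converge weak* to $g_n$, then $\prod_ng_n^j\to\prod_ng_n$ weak*. To see this, approximate a test function times the density, in $L^1$ of the product measure, by finite sums of product functions.

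**Fact 8 (Gaussian Spaces and Operators [24]–[26]).**

(a) For closed jointly Gaussian spaces $\mathcal H_1,\mathcal H_2$, maximal correlation equals the supremum of linear correlations. Also, $\sigma(\mathcal H_1)\cap\sigma(\mathcal H_2)=\sigma(\mathcal H_1\cap\mathcal H_2)$.

(b) *Weyl–von Neumann.* A bounded self-adjoint operator on a separable Hilbert space is arbitrarily close in Hilbert–Schmidt norm to one with an orthonormal eigenbasis.

(c) *Feldman–Hájek.* Two centered Gaussian sequence laws are equivalent if their covariance operators on $\ell^2$ are bounded, boundedly invertible, and differ by a Hilbert–Schmidt operator.
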